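\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof of Godsil's conjecture]{A short proof of Godsil's conjecture on controllable random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Godsil conjectured, and O'Rourke and Touri proved, that almost all graphs are controllable. We give a short self-contained proof, which shows that $G(n,1/2)$ is uncontrollable with probability at most $C\exp(-c\sqrt n)$. The same bound holds for a pair $(W,b)$, where $W$ is a Wigner matrix with non-degenerate off-diagonal entries, in two cases: when $b$ is independent of $W$ with iid non-degenerate coordinates, and when the off-diagonal entries have a symmetric law and $b$ is a deterministic vector with a fixed positive fraction of its coordinates equal to one non-zero number. The proof rests on a greedy choice of coordinates and the inequality $|A+B|\ge |A|+|B|-1$.
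\end{abstract}

\maketitle

\section{Introduction}

This note concerns linear systems whose dynamics are given by a random graph or a random symmetric matrix. Whether a single input can steer such a system to every state is decided by Kalman's rank condition, which we take as the definition.

\begin{definition}[Controllable]
A pair $(A,b)$, where $A$ is a real $n\times n$ matrix and $b\in\R^n$, is \emph{controllable} if $b,Ab,\ldots,A^{n-1}b$ span $\R^n$. Equivalently, no proper $A$-invariant subspace contains $b$.
\end{definition}

A graph is called controllable if its adjacency matrix and the all-ones vector $\1_n$ form a controllable pair. Write $G(n,1/2)$ for a uniformly random simple graph on the vertices $1,\ldots,n$.

\begin{conjecture}[Godsil \cite{G}]\label{conj}
The probability that $G(n,1/2)$ is controllable tends to one as $n\to\infty$.
\end{conjecture}

O'Rourke and Touri \cite{OT} proved this with failure probability $O_\alpha(n^{-\alpha})$ for every $\alpha>0$. Their theorem also covers the graph $G(n,1/2,q)$, in which each vertex of $G(n,1/2)$ independently receives a loop with probability $q$. We give a short proof of their theorem, with a better bound. The case $q=0$ gives Conjecture \ref{conj}.

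\begin{theorem}\label{thm:graph}
There are absolute constants $C,c>0$ with the following property. If $0\le q\le1$ and $A_n$ is the adjacency matrix of $G(n,1/2,q)$, then $(A_n,\1_n)$ is controllable with probability at least $1-Ce^{-c\sqrt n}$.
\end{theorem}

The same argument yields the general controllability theorems of \cite{OT} for Wigner matrices; see Remark \ref{rem:recover}.

\subsection{Overview and outline}
The proof in \cite{OT} bounds the regularized least common denominator of the eigenvectors. It uses a spectral norm bound, a separate treatment of compressible vectors, and a covering theorem of Vershynin \cite{V}. It also quotes the simple spectrum theorem of Tao and Vu \cite{TV}, which depends on the inverse Littlewood--Offord theorem of Nguyen and Vu \cite{NV}. A more direct route is to combine the sign symmetry used in \cite{OT} with \cite[Proposition 2.3]{TV}, but this still needs the inverse theorem and its iterative refinement in \cite{TV}. For later work on controllability see \cite{MN,LO}. Xiang \cite{X} uses the theorem of \cite{OT} in proving that almost all graphs are determined by their generalized spectrum.

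We use none of these results. As in \cite{OT,TV}, the task is to show that no eigenvector $v$ has a large concentration probability $\rho(v)$. If $\rho(v)$ is large, a greedy choice produces a short subvector $u$ such that all other coordinates of $v$ lie in a finite set $S(u)$. In a union bound, each of these coordinates costs a factor $|S(u)|$, and the matching row of the eigenvalue equation gains a factor $\rho(u)$. The proof works because $|S(u)|\rho(u)$ is at most a constant less than one for \emph{every} non-zero $u$. In particular, there are no exceptional coordinates, and sparse vectors need no separate treatment.

Several ingredients are adapted from earlier work, and we prove them in the form we need. The rank one shift and the conjugation by random signs are from \cite{OT}. The passage to minors and the conditioning in Lemma \ref{lem:subspace} follow \cite{TV}; the latter goes back to Koml\'os \cite{K}. Fourier comparison with a lazy walk and the use of sumset growth originate in \cite{H,KKS}. The closest precedent for Section \ref{sec:structure} is the work of Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS} on singularity (see also \cite{CMMM}). Working modulo a prime, they place coordinates of a vector among the likely endpoints of a lazy walk on a short subvector. Our contribution is to show that this idea, in the form of Lemmas \ref{lem:few}--\ref{lem:types}, works for real eigenvectors with unknown eigenvalue and replaces all the machinery above.

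Section \ref{sec:results} states the results for Wigner matrices, and Section \ref{sec:graph} deduces Theorem \ref{thm:graph}. Section \ref{sec:reduction} reduces these results to a comparison lemma and a theorem on eigenvectors, which are proved in Sections \ref{sec:lazy}--\ref{sec:proof}.

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, $u\cdot v$ for the dot product, and $v_I=(v_i)_{i\in I}$ for $I\subseteq[n]$. For a symmetric matrix $A$, let $A^{(i)}$ be $A$ with row and column $i$ deleted, and let $a^{(i)}$ be column $i$ of $A$ with its diagonal entry deleted. Eigenvectors are real and non-zero, but need not be normalized.

\section{Main results for Wigner matrices}\label{sec:results}

\begin{definition}[Wigner matrix]
A \emph{Wigner matrix} with atom variables $\xi$ and $\zeta$ is a random real symmetric matrix $W=(w_{ij})$ whose entries on and above the diagonal are independent, with $w_{ij}$ distributed as $\xi$ for $i<j$ and $w_{ii}$ distributed as $\zeta$.
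\end{definition}

Fix $p\in(0,1]$. From now on, $C$ and $c$ denote positive constants that depend only on $p$. A real random variable $\xi$ is \emph{$p$-non-degenerate} if $\Prob(\xi\ne\xi')\ge p$, where $\xi'$ is an independent copy of $\xi$. We assume nothing about the moments of $\xi$, and the real random variable $\zeta$ is arbitrary.

\begin{theorem}[Deterministic vectors]\label{thm:det}
Let $W$ be an $n\times n$ Wigner matrix such that $\xi$ is $p$-non-degenerate and has the same law as $-\xi$. Let $b\in\R^n$ have at least $pn$ coordinates equal to the same non-zero number. Then $(W,b)$ is controllable with probability at least $1-Ce^{-c\sqrt n}$.
\end{theorem}

\begin{theorem}[Random vectors]\label{thm:rand}
Let $W$ be an $n\times n$ Wigner matrix such that $\xi$ is $p$-non-degenerate. Let $b$ be a random vector, independent of $W$, with iid $p$-non-degenerate coordinates. Then $(W,b)$ is controllable with probability at least $1-Ce^{-c\sqrt n}$.
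\end{theorem}

\begin{remark}\label{rem:recover}
These theorems contain the two main theorems of \cite[Section 3]{OT} and their corollaries. The hypothesis $\Prob(|\xi-\xi'|\le\eps_0)\le1-p_0$ made there implies that $\xi$ is $p_0$-non-degenerate, and likewise for the coordinates of a random $b$. The deterministic vectors there are $(K,\delta)$-delocalized: all but at most $\delta n$ coordinates are ratios of non-zero integers of absolute value at most $K$. There are at most $2K^2$ such ratios, so Theorem \ref{thm:det} applies for every $\delta\in(0,1)$, with $p=\min\{p_0,(1-\delta)/(2K^2)\}$. Finally, the theorems in \cite{OT} are conditional on a spectral norm event of probability at least $1/2$. Such conditioning at most doubles the failure probability.
\end{remark}

\section{Proof of Theorem \ref{thm:graph}}\label{sec:graph}

The matrix $W:=2A_n-\1_n\1_n^\T$ is a Wigner matrix with $\xi$ uniform on $\{-1,1\}$. A subspace containing $\1_n$ is invariant under $A_n$ if and only if it is invariant under $W$. Hence $(A_n,\1_n)$ is controllable exactly when $(W,\1_n)$ is, and Theorem \ref{thm:det} applies with $p=1/2$. \qed

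\section{Reduction to a concentration probability for eigenvectors}\label{sec:reduction}

Set $\theta:=p/8$.

\begin{definition}[Lazy walk]
Let $\eta_1,\eta_2,\ldots$ be iid, with $\Prob(\eta_j=0)=1-\theta$ and $\Prob(\eta_j=1)=\Prob(\eta_j=-1)=\theta/2$. For a real vector $v$ and $x\in\R$, put
\[
\mu_v(x):=\Prob\Big(\sum_j\eta_jv_j=x\Big),\qquad \rho(v):=\mu_v(0).
\]
\end{definition}

Call a random vector $X$ in $\R^n$ \emph{admissible} if either
\begin{itemize}
\item[(a)] its coordinates are iid and $p$-non-degenerate, or
\item[(b)] $X=Ub$, where $b$ is as in Theorem \ref{thm:det} and $U$ is a uniformly random signed permutation matrix.
\end{itemize}
Case (a) is enough for Theorem \ref{thm:graph}, since $U\1_n$ is a vector of independent signs. The later sections prove the following two statements.

\begin{lemma}[Comparison]\label{lem:compare}
If $X$ is admissible, then $\Prob(X\cdot v=y)\le\rho(v)$ for all $v\in\R^n$ and $y\in\R$.
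\end{lemma}

\begin{theorem}[Eigenvector structure]\label{thm:structure}
Let $W$ be an $n\times n$ Wigner matrix such that $\xi$ is $p$-non-degenerate. With probability at least $1-Ce^{-cn}$, every eigenvector $v$ of $W$ satisfies $\rho(v)\le e^{-c\sqrt n}$.
\end{theorem}

Say that a vector $b$ \emph{misses} a symmetric matrix $A$ if $b$ is orthogonal to the whole eigenspace of some eigenvalue of $A$. The next lemma is a form of the Popov--Belevitch--Hautus test that also handles repeated eigenvalues.

\begin{lemma}\label{lem:miss}
If $A$ is real symmetric and $(A,b)$ is not controllable, then $b$ misses $A$, or $a^{(i)}$ misses $A^{(i)}$ for some $i$.
\end{lemma}

\begin{proof}
Some proper invariant subspace contains $b$. Its orthogonal complement is also invariant, so it contains an eigenvector $v$, with eigenvalue $\lambda$ say. If $\lambda$ is simple, then $b$ misses $A$.

Otherwise, choose $i$ with $v_i\ne0$. The eigenspace of $\lambda$ contains a non-zero vector whose $i$th coordinate vanishes, so $\lambda$ is an eigenvalue of $A^{(i)}$. The equation $Av=\lambda v$ gives
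\[
v_i\,a^{(i)}=-(A^{(i)}-\lambda)\,v_{[n]\setminus\{i\}}.
\]
Thus $a^{(i)}$ lies in the range of the symmetric matrix $A^{(i)}-\lambda$, and is therefore orthogonal to its kernel.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:det} and \ref{thm:rand}]
We may assume $n\ge2$. Let $X$ be admissible and independent of $W$. Condition on $W$ and pick one eigenvector for each distinct eigenvalue. Lemma \ref{lem:compare} and Theorem \ref{thm:structure} give
\[
\Prob(X\text{ misses }W)\le Ce^{-cn}+ne^{-c\sqrt n}.
\]
For each $i$, the column $w^{(i)}$ is admissible and independent of the Wigner matrix $W^{(i)}$, so the same bound applies to this pair in dimension $n-1$. By Lemma \ref{lem:miss},
\[
\Prob\big((W,X)\text{ is not controllable}\big)\le(n+1)\big(Ce^{-c(n-1)}+ne^{-c\sqrt{n-1}}\big).
\]
After adjusting the constants, this proves Theorem \ref{thm:rand}.

For Theorem \ref{thm:det}, take $X=Ub$ with $U$ independent of $W$. The pair $(W,Ub)$ is controllable if and only if $(U^\T WU,b)$ is. Since $\xi$ is symmetric, $U^\T WU$ has the same law as $W$ for every value of $U$.
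\end{proof}

\section{Concentration probabilities via the lazy walk}\label{sec:lazy}

Write $\M[h]:=\lim_{T\to\infty}\frac1{2T}\int_{-T}^Th(t)\,dt$. The mean of $e^{\ii tx}$ is $1$ if $x=0$ and is $0$ otherwise. By dominated convergence, every real random variable $Y$ therefore satisfies
\begin{equation}\label{eq:inversion}
\Prob(Y=y)=\M\big[e^{-\ii ty}\,\E e^{\ii tY}\big].
\end{equation}
The characteristic function of $\sum_j\eta_jv_j$ is
\[
f_v(t):=\prod_j\big(1-\theta(1-\cos tv_j)\big)\ge0.
\]
Taking real parts in \eqref{eq:inversion}, we obtain
\begin{equation}\label{eq:deficit}
\rho(v)-\mu_v(x)=\M\big[f_v(t)(1-\cos tx)\big]\ge0.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Put $g(t):=\sum_j(1-\cos tv_j)$. It is enough to find a random variable $\tau$, never equal to zero, such that
\begin{equation}\label{eq:goal}
\big|\E e^{\ii tX\cdot v}\big|\le\E e^{-2\theta g(\tau t)}\qquad\text{for all }t\in\R.
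\end{equation}
Indeed, $e^{-2x}\le1-x$ for $0\le x\le1/2$, so the right side is at most $\E f_v(\tau t)$. This is the characteristic function of $\tau\sum_j\eta_jv_j$, with $\tau$ independent of the $\eta_j$. Two applications of \eqref{eq:inversion} then give
\[
\Prob(X\cdot v=y)\le\M[\E f_v(\tau t)]=\Prob\Big(\tau\sum_j\eta_jv_j=0\Big)=\rho(v).
\]

In case (a), let $X_1'$ be an independent copy of $X_1$, and let $\tau$ be $X_1-X_1'$ conditioned to be non-zero. Then
\[
|\E e^{\ii tX_1}|^2=\E\cos t(X_1-X_1')\le1-p\,\E(1-\cos\tau t)\le e^{-p\,\E(1-\cos\tau t)}.
\]
Multiplying over the coordinates bounds the left side of \eqref{eq:goal} by $e^{-(p/2)\E g(\tau t)}$. Since $p/2\ge2\theta$, Jensen's inequality gives \eqref{eq:goal}.

In case (b), suppose that $s\ge pn$ coordinates of $b$ equal $\beta\ne0$. The matrix $U$ moves them to a uniformly random $s$-element set $R\subseteq[n]$. Averaging over the signs first, we find
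\[
\big|\E e^{\ii tX\cdot v}\big|\le\E\prod_{j\in R}|\cos\beta tv_j|\le\Big(\frac1n\sum_{j=1}^n|\cos\beta tv_j|\Big)^s\le\Big(1-\frac{g(2\beta t)}{4n}\Big)^s.
\]
The second step is Maclaurin's inequality \cite[Theorem 52]{HLP}: the average of the products of $s$ out of $n$ non-negative numbers is at most the $s$th power of their mean. The third uses $|\cos x|\le\frac12(1+\cos^2x)=1-\frac14(1-\cos2x)$. Since $s/(4n)\ge2\theta$, we obtain \eqref{eq:goal} with $\tau=2\beta$.
\end{proof}

\section{Additive structure of concentrated vectors}\label{sec:structure}

Fix $k:=\lceil4/\theta\rceil$ and $\eps:=1/(2k^2)$. For a real vector $u$, define the set of likely endpoints of the lazy walk by
\[
S(u):=\{x\in\R:\mu_u(x)\ge(1-\eps)\rho(u)\}.
\]
This set contains $0$. Since $\rho(u)>0$, each of its elements has the form $z\cdot u$, where $z$ has coordinates in $\{-1,0,1\}$.

\begin{lemma}[Few likely endpoints]\label{lem:few}
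If $u\ne0$, then $|S(u)|\,\rho(u)\le1-\theta/2$.
\end{lemma}

\begin{proof}
Because $1-\cos x=\frac12|1-e^{\ii x}|^2$, the triangle and Cauchy--Schwarz inequalities give
\[
1-\cos t(x_1+\cdots+x_k)\le k\sum_{j=1}^k(1-\cos tx_j).
\]
If $x_1,\ldots,x_k\in S(u)$, it follows from \eqref{eq:deficit} that
\[
\rho(u)-\mu_u(x_1+\cdots+x_k)\le k^2\eps\rho(u)=\rho(u)/2.
\]
Every point of the $k$-fold sumset $S(u)+\cdots+S(u)$ thus has $\mu_u$-mass at least $\rho(u)/2$, so this sumset has at most $2/\rho(u)$ points.

On the other hand, finite non-empty sets $A,B\subset\R$ satisfy $|A+B|\ge|A|+|B|-1$, since $A+\min B$ and $\max A+B$ share only one point. Hence $k(|S(u)|-1)\le2/\rho(u)$, that is,
\[
|S(u)|\,\rho(u)\le\rho(u)+2/k\le\rho(u)+\theta/2.
\]
Finally, choose $j$ with $u_j\ne0$. Given the other steps, at most one value of $\eta_j$ brings the walk to $0$. Therefore $\rho(u)\le1-\theta$.
\end{proof}

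\begin{lemma}[Greedy choice]\label{lem:greedy}
Let $m\ge1$, and let $v\in\R^n$ be non-zero with $\rho(v)>(1-\theta\eps)^m$. Then there is a set $I\subseteq[n]$ such that $|I|\le m$, $v_I\ne0$, and $v_j\in S(v_I)$ for all $j\notin I$.
\end{lemma}

\begin{proof}
For any $I$ and $j\notin I$, conditioning on $\eta_j$ gives
\begin{equation}\label{eq:step}
\rho(v_{I\cup\{j\}})=(1-\theta)\rho(v_I)+\theta\mu_{v_I}(v_j).
\end{equation}
By \eqref{eq:deficit}, adding a coordinate therefore never increases $\rho$.

Take $I$ maximal among the non-empty sets with $\rho(v_I)\le(1-\theta\eps)^{|I|}$. Such sets exist: if $v_i\ne0$, then $\{i\}$ is one. We have $v_I\ne0$ because $\rho(v_I)<1$, and $|I|\le m$ because $\rho(v_I)\ge\rho(v)$. If some $j\notin I$ had $v_j\notin S(v_I)$, then \eqref{eq:step} would give $\rho(v_{I\cup\{j\}})\le(1-\theta\eps)\rho(v_I)$, contrary to maximality.
\end{proof}

There are infinitely many possibilities for $v_I$, but only its small linear relations matter. Say that two non-zero vectors in $\R^I$ have the same \emph{type} if they are orthogonal to the same elements of the box $B:=\{-2,-1,0,1,2\}^I$.

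\begin{lemma}[Counting types]\label{lem:types}
There are at most $5^{|I|^2}$ types in $\R^I$. For each type there are a number $r$ and a set $Z\subseteq\{-1,0,1\}^I$ such that, for every $u$ of that type, $\rho(u)=r$ and $z\mapsto z\cdot u$ is a bijection from $Z$ to $S(u)$.
\end{lemma}

\begin{proof}
The set $B\cap u^\perp$ is the intersection of its own span with $B$. That span is generated by a list of $|I|$ elements of $B$, padded with zeros if necessary. This gives the count.

For $z,z'\in\{-1,0,1\}^I$ we have $z-z'\in B$, so the type of $u$ decides whether $z\cdot u=z'\cdot u$. It therefore determines $\mu_u(z\cdot u)$ for each $z$. In particular, it determines $\rho(u)$ and the set of $z$ with $z\cdot u\in S(u)$. Form $Z$ by keeping one such $z$ for each value of $z\cdot u$.
\end{proof}

\section{Proof of Theorem \ref{thm:structure}}\label{sec:proof}

By increasing $C$, we may assume that $n$ is large in terms of $p$. Set
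\[
m:=\big\lfloor\sqrt{\theta n}/4\big\rfloor,
\]
so that $1\le m\le n/3$. We first bound the probability of finding an eigenvector in a fixed low-dimensional set. The semialgebraic hypothesis below serves only to make the events measurable.

\begin{lemma}[Eigenvectors in a fixed subspace]\label{lem:subspace}
Let $I\subseteq[n]$ with $1\le|I|\le m$. Let $\V$ be a semialgebraic subset of a subspace $V\subseteq\R^n$ with $\dim V\le m$, and suppose that $\rho(v_I)\le r$ for all $v\in\V$. Then
\[
\Prob(W\text{ has an eigenvector in }\V)\le n^{2m}\,r^{\,n-|I|-2m}.
\]
\end{lemma}

\begin{proof}
For $j\notin I$, consider the linear form $\ell_j(x,y):=(Wx)_j-y_j$ on $V\times V$. It depends only on row $j$ of $W$. Since $\dim(V\times V)\le2m$, some set $J\subseteq[n]\setminus I$ of size $2m$ indexes forms that span all of these forms. Let $\mathcal E_J$ be the event that $J$ has this property and $W$ has an eigenvector in $\V$. There are at most $n^{2m}$ sets $J$, so it suffices to show that $\Prob(\mathcal E_J)\le r^{n-|I|-2m}$ for each fixed $J$.

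Condition on all entries of $W$ except the $w_{ji}=w_{ij}$ with $i\in I$ and $j\notin I\cup J$. This fixes the rows indexed by $J$. If no pair $(v,\lambda)\in\V\times\R$ satisfies $\ell_j(v,\lambda v)=0$ for all $j\in J$, then $\mathcal E_J$ cannot occur. Otherwise, fix one such pair, using only the entries already revealed. On $\mathcal E_J$, the spanning property forces $\ell_j(v,\lambda v)=0$ for every $j\notin I$. In particular,
\[
\sum_{i\in I}w_{ji}v_i=\lambda v_j-\sum_{i\notin I}w_{ji}v_i\qquad\text{for all }j\notin I\cup J.
\]
The right sides are fixed and the left sides are independent. By Lemma \ref{lem:compare}, each of these $n-|I|-2m$ equations holds with probability at most $\rho(v_I)\le r$.
\end{proof}

We now take the union bound. Choose a set $I$ with $1\le|I|\le m$ and a type in $\R^I$, with $r$ and $Z$ as in Lemma \ref{lem:types}. Then choose $z_j\in Z$ for each $j\notin I$, and put
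\[
V:=\{v\in\R^n: v_j=z_j\cdot v_I\text{ for all }j\notin I\},\qquad
\V:=\{v\in V: v_I\text{ has the chosen type}\}.
\]
Here $\dim V=|I|$, so Lemma \ref{lem:subspace} applies to $\V$. By Lemmas \ref{lem:greedy} and \ref{lem:types}, the sets $\V$ cover all non-zero $v$ with $\rho(v)>(1-\theta\eps)^m$.

For a given $I$ and type, there are $|Z|^{n-|I|}$ choices of the $z_j$. We have $|Z|r\le1-\theta/2$ by Lemma \ref{lem:few}, and $r\ge(1-\theta)^{|I|}\ge2^{-m}$ because all steps of the walk may vanish. These choices therefore contribute a total probability of at most
\[
(|Z|r)^{n-|I|}\,n^{2m}\,r^{-2m}\le(1-\theta/2)^{n-m}\,n^{2m}\,4^{m^2}.
\]
There are at most $n^m$ sets $I$, and at most $5^{m^2}$ types for each. Since $20^{m^2}\le e^{3\theta n/16}$, the probability that $W$ has an eigenvector $v$ with $\rho(v)>(1-\theta\eps)^m$ is at most
\[
n^{3m}\,20^{m^2}\,(1-\theta/2)^{n-m}\le\exp\Big(-\frac{5\theta n}{16}+O(\sqrt n\log n)\Big)\le e^{-\theta n/4}
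\]
for large $n$. As $(1-\theta\eps)^m\le e^{-c\sqrt n}$, this proves the theorem. \qed

\section{Conclusion}

We have derived Godsil's conjecture and the controllability theorems of \cite{OT} from one union bound, with failure probability $Ce^{-c\sqrt n}$. The exponent $\sqrt n$ comes from the factor $20^{m^2}$ above, and we do not expect it to be optimal. The argument treats exact orthogonality only, which is all that controllability requires. Unlike the method of \cite{OT}, it does not estimate the probability that $|v\cdot b|$ is small but non-zero. As in \cite{OT}, the result for deterministic $b$ needs $\xi$ to be symmetric, so it does not cover graphs with edge density other than $1/2$.

\end{document}
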